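# Symmetrizing a Precision Matrix Estimate for Several Norms at Once

Claude

*Autonomous unpublished manuscript*

***Abstract*— Column-by-column precision matrix estimators are not symmetric, and the existing ways to symmetrize them are tied to the norm in which the error is measured. We ask whether one rule can preserve the matrix $\ell_1$, spectral, Frobenius, and max norm errors together. In dimension $d$, the smallest possible inflation of the error is $(2/\pi+o(1))\log\log d$, and a simple weighted average attains it. If the output must also be positive semidefinite, the smallest inflation is of order $1$, $\log\log d$, $d^{1/4}$, $d^{1/3}$, or $d^{1/2}$, depending on which norms are protected. We determine the order for all fifteen choices.**

***Index Terms*— Precision matrix, symmetrization, oracle inequality, calibrated estimation, positive semidefinite projection.**

## I. Introduction

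We study the last step of column-by-column precision matrix estimation. Let $\Omega\in\mathbb R^{d\times d}$ be the inverse covariance matrix of a random vector. The graphical Dantzig selector [19], CLIME [4], the scaled Lasso [18], TIGER [14], and EPIC [20] estimate each column of $\Omega$ separately. The resulting matrix $A$ holds two estimates of every off-diagonal entry, and these must be reconciled.

The simplest choice is the average $(A+A^T)/2$. [4] keep whichever of $A_{jk}$ and $A_{kj}$ is smaller in magnitude. Alternatively, [18]–[20] use a projection,

$$\widehat\Omega\in\operatorname*{argmin}_{S=S^T}\|S-A\|_*, \tag{1}$$

for which the triangle inequality gives

$$\|\widehat\Omega-\Omega\|_*\le 2\|A-\Omega\|_*. \tag{2}$$

This guarantee covers only the norm used in (1). For this reason Zhao and Liu [20] let the norm vary with the loss. They project in the matrix $\ell_1$ norm to get their matrix $\ell_1$ and spectral rates, in the Frobenius norm to get their Frobenius rate, and in the max norm for model selection. Positive semidefiniteness is likewise enforced one norm at a time: in the Frobenius or spectral norm [12], the max norm [7], [21], or the matrix $\ell_1$ norm [18].

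These procedures have two weaknesses: (i) The user must commit to a loss in advance. Averaging can multiply the matrix $\ell_1$ error by $d/2$, and the matrix $\ell_1$ projection can multiply the spectral error by order $\log d$, whichever minimizer is chosen (see §V). (ii) The bound (2) discards calibration. EPIC controls the error of each column by the size of that column, whereas (2) retains only the bound for the worst column.

We therefore ask whether one rule can serve all four norms, and at what price. We propose SWAN (Symmetrization by Weighted Averaging for several Norms), which needs no knowledge of the error levels. It multiplies the max norm error by at most $1$, the Frobenius error by $\sqrt2$, the matrix $\ell_1$ error by $2+\varepsilon$, and the spectral error by

$$\frac2\pi\log\log d+O_\varepsilon(1). \tag{3}$$

It also preserves calibration. We prove that (3) is optimal, including the constant $2/\pi$, and we find the whole tradeoff between the matrix $\ell_1$ and spectral norms up to an additive constant. We then answer the same question for positive semidefinite output, where the price is usually a power of $d$.

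In §II, we define the price of a collection of norms. In §III, we describe the method. In §IV, we state the upper and lower bounds. In §V, we compare SWAN with existing rules. In §VI, we discuss related ideas and the scope of the results.

## II. Background

For $A\in\mathbb R^{d\times d}$ with columns $A_{*j}$, let $\|A\|_1=\max_j\|A_{*j}\|_1$ and $\|A\|_{\max}=\max_{k,j}|A_{kj}|$. We write $\|A\|_2$, $\|A\|_{\rm F}$, and $\|A\|_{\rm tr}$ for the spectral, Frobenius, and trace norms, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Let $\mathbb S^d$ and $\mathbb S^d_+$ be the sets of symmetric and of positive semidefinite matrices. For $S\in\mathbb S^d$, we write $S=S_+-S_-$ for the decomposition into positive and negative parts. We use the standard facts that, for $S\in\mathbb S^d$ and $\Omega\in\mathbb S_+^d$,

$$\|S\|_2\le\|S\|_1,\qquad \|S_-\|_2\le\|S-\Omega\|_2,\qquad \|S_-\|_{\rm F}\le\|S-\Omega\|_{\rm F}. \tag{4}$$

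*Definition 2.1:* Let $\mathcal C$ be $\mathbb S^d$ or $\mathbb S^d_+$. A *rule* is any map $\mathcal R:\mathbb R^{d\times d}\to\mathcal C$. It has *factor* $T$ in the norm $\|\cdot\|_*$ if

$$\|\mathcal R(A)-\Omega\|_*\le T\|A-\Omega\|_*\quad\text{for all }A\in\mathbb R^{d\times d},\ \Omega\in\mathcal C. \tag{5}$$

For a nonempty $\mathcal N\subseteq\{1,2,{\rm F},\max\}$, the *price* $\mathsf P(\mathcal C,\mathcal N)$ is the infimum of the $T$ such that a single rule has factor $T$ in every norm of $\mathcal N$.

*Remark 1:* Inequality (5) is deterministic, so it transfers any risk bound from $A$ to $\mathcal R(A)$, under any data distribution. If the errors of $A$ were known in all norms, any point of $\mathcal C$ in the intersection of the corresponding balls would have factor $2$. The difficulty is that they are unknown. Even their theoretical bounds involve unknown parameters such as the sparsity.

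*Remark 2:* By (4), a matrix $\ell_1$ guarantee for a symmetric estimate implies a spectral one, but that guarantee may be loose. For example, independent errors of size $n^{-1/2}$ on an $s\times s$ block have spectral norm of order $\sqrt{s/n}$ and matrix $\ell_1$ norm of order $s/\sqrt n$. This is why the spectral error needs its own protection. See [17] for sharper spectral rates in graphical models.

## III. Method

SWAN has two steps. We first compute how far the columns of $A$ must move for the matrix to become symmetric. We then choose one weight per column so that a weighted average moves no column much farther than that. A symmetric input is returned unchanged.

### A. Discrepancy Graph

Let $a_{jk}=|A_{jk}-A_{kj}|$, and write $j\sim k$ if $a_{jk}>0$. Let $\tau_1,\dots,\tau_d>0$ be calibration scales, which may depend on $A$. The default is $\tau_j=1$. Define

$$\rho=\max_{\emptyset\ne U\subseteq\{1,\dots,d\}}\frac{a(U)}{\sum_{j\in U}\tau_j},\qquad a(U)=\sum_{j<k,\ j,k\in U}a_{jk}. \tag{6}$$

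Every symmetric $S$ satisfies $a_{jk}\le|A_{jk}-S_{jk}|+|A_{kj}-S_{kj}|$. Summing over the pairs in $U$ gives

$$\rho\le\max_j\frac{\|A_{*j}-S_{*j}\|_1}{\tau_j}\qquad\text{for all }S\in\mathbb S^d. \tag{7}$$

Problem (6) is a densest subgraph problem, which can be solved by maximum flow or linear programming [5], [9].

### B. Balanced Weighted Averaging

Fix a constant $q>1$ (e.g., $q=2$). Given integer levels $x_1,\dots,x_d$, put $w_j=q^{x_j}$ and

$$\widehat\Omega_{kj}=\frac{w_jA_{kj}+w_kA_{jk}}{w_j+w_k}. \tag{8}$$

This matrix is symmetric, and its entry $(k,j)$ vanishes whenever $A_{kj}=A_{jk}=0$. It moves column $j$ by

$$\ell_j=\|\widehat\Omega_{*j}-A_{*j}\|_1=\sum_k a_{jk}\frac{w_k}{w_j+w_k}.$$

Raising $x_j$ thus protects column $j$ at the expense of its neighbors. Let

$$\alpha=\min\{1,q-1\},\qquad \sigma=\max_k\sum_{j\sim k}\frac{\tau_j}{\tau_k},\qquad m=\left\lceil\frac{\log\big(2q\sigma/(q-1)\big)}{\alpha\log q}\right\rceil. \tag{9}$$

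With the default scales, $\sigma$ is the maximum degree of the discrepancy graph.

**Algorithm (SWAN).** Start from $x=0$. As long as some index $j$ satisfies

- (a) $\ell_j>q^3\rho\tau_j$, or
- (b) $x_k>x_j+m$ for some $k\sim j$,

increase $x_j$ by one for the first such $j$. Then return (8).

Condition (a) controls the matrix $\ell_1$ error. Condition (b) limits the ratio of neighboring weights, which controls the spectral error.

### C. Positive Semidefinite Estimation

Fix $\mathcal N$. For $A\notin\mathbb S^d_+$, let $\epsilon_*=\min_{S\succeq0}\|S-A\|_*$, and return a minimizer of the semidefinite program

$$\gamma(A)=\min_{S\succeq0}\ \max_{*\in\mathcal N}\ \frac{\|S-A\|_*}{\epsilon_*}. \tag{10}$$

An input in $\mathbb S^d_+$ is returned unchanged. By the triangle inequality, this rule has factor $1+\sup_A\gamma(A)$. Conversely, taking $\Omega$ in (5) to be a nearest point to $A$, we see that any rule with factor $T$ satisfies

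$$\|\mathcal R(A)-A\|_*\le(T+1)\epsilon_*. \tag{11}$$

Hence (10) attains $\mathsf P(\mathbb S_+^d,\mathcal N)$ up to an additive $2$. We determine that price in §IV.C.

## IV. Statistical Properties

The analysis of SWAN rests on the following lemma.

*Lemma 1:* The algorithm stops, and its output satisfies $\ell_j\le q^3\rho\tau_j$ for all $j$ and $|x_j-x_k|\le m$ for all $j\sim k$. With the default scales it takes at most $C_qd$ steps, where $C_q$ depends only on $q$.

Lemma 1 is proved in Appendix A.

### A. Simultaneous Oracle Inequalities

*Theorem IV.1:* For every nonsymmetric $A$ and every $\Omega\in\mathbb S^d$, the SWAN estimator satisfies

$$\max_j\frac{\|\widehat\Omega_{*j}-\Omega_{*j}\|_1}{\tau_j}\le(1+q^3)\max_j\frac{\|A_{*j}-\Omega_{*j}\|_1}{\tau_j}, \tag{12}$$

$$\|\widehat\Omega-\Omega\|_{\max}\le\|A-\Omega\|_{\max},\qquad\|\widehat\Omega-\Omega\|_{\rm F}\le\sqrt2\,\|A-\Omega\|_{\rm F}, \tag{13}$$

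$$\|\widehat\Omega-\Omega\|_2\le\Big(\frac2\pi\log m+3\Big)\|A-\Omega\|_2. \tag{14}$$

Inequality (14) also holds in every other unitarily invariant norm.

Theorem IV.1 is proved in Appendix B. With the default scales, (12) gives the matrix $\ell_1$ factor $1+q^3$, which approaches the factor in (2) as $q\downarrow1$. The spectral factor depends on the degree of the discrepancy graph and not on $d$. For $q=2$, it is below $5$ for all degrees up to $10^6$.

We next apply the theorem to EPIC. In [20], $\Omega=\Theta^{-1}\Gamma\Theta^{-1}$, where $\Theta$ is the diagonal matrix of standard deviations and $\Gamma$ is the inverse of the correlation matrix $Z$. Conditions (A.1)–(A.4) of that paper require the following: $\Gamma$ has at most $s$ nonzero entries per column, $\|\Gamma\|_1\le M$, and $s^2\log d/n\to0$; and $\|\Gamma\|_2$, $\Theta$, $\Theta^{-1}$, and the first four marginal moments are bounded. Let $\lambda\asymp\sqrt{\log d/n}$ be the regularization parameter of EPIC, and let $\mathcal D$ be the event of [20, Lemma 1], on which $\|\widehat Z-Z\|_{\max}\le\lambda$ and $\|\widehat\Theta^{-1}-\Theta^{-1}\|_{\max}\le C\lambda$.

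*Corollary IV.2:* Under these conditions, apply SWAN with $q=2$ and $\tau_j=\|A_{*j}\|_1$ to the unsymmetrized EPIC estimate $A=\widehat\Theta^{-1}\widehat\Gamma\widehat\Theta^{-1}$. On $\mathcal D$, for large $n$, the single estimator $\widehat\Omega$ satisfies

$$\|\widehat\Omega_{*j}-\Omega_{*j}\|_1\le Cs\lambda\|\Omega_{*j}\|_1\quad\text{for every }j,$$

$$\frac1d\|\widehat\Omega-\Omega\|_{\rm F}^2\le CM^2s\lambda^2,\qquad\|\widehat\Omega-\Omega\|_{\max}\le CM^2\lambda,$$

$$\|\widehat\Omega-\Omega\|_2\le\min\Big\{CMs\lambda,\ \Big(\frac2\pi\log\log d+C\Big)\|A-\Omega\|_2\Big\}.$$

The proof is also in Appendix B.

### B. Optimality

Let $\mathcal A(s)$ be the set of $A$ such that $A-A^T$ has at most $s$ nonzero entries per column. Thus $\mathcal A(d)=\mathbb R^{d\times d}$. Among the rules with values in $\mathbb S^d$ and matrix $\ell_1$ factor $T$ on $\mathcal A(s)$, let $\mathsf Q(s,T)$ be the infimum of the spectral factors on $\mathcal A(s)$.

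*Theorem IV.3:* For all $3\le T\le s\le d$,

$$\frac2\pi\log\frac{\log s}{\log T}-4\ \le\ \mathsf Q(s,T)\ \le\ \frac2\pi\log\frac{\log s}{\log T}+6. \tag{15}$$

The lower bound holds even if (5) is required only for $\Omega$ with at most $s$ nonzero entries per column and $\|\Omega-I\|_1\le1/2$. Consequently,

$$\mathsf P(\mathbb S^d,\mathcal N)=\Big(\frac2\pi+o(1)\Big)\log\log d\quad\text{if }\{1,2\}\subseteq\mathcal N,$$

and $\mathsf P(\mathbb S^d,\mathcal N)\le2$ otherwise.

Theorem IV.3 is proved in Appendix C.

*Remark 3:* The tradeoff is very uneven. By (15), a rule with a bounded spectral factor must lose a fixed power of $d$ in the matrix $\ell_1$ norm. Any positive power suffices.

### C. The Price of Positive Semidefiniteness

*Theorem IV.4:* Up to absolute constant factors, $\mathsf P(\mathbb S_+^d,\mathcal N)$ is given by Table I for all large $d$. The three polynomial lower bounds hold even for symmetric inputs.

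TABLE I. THE PRICE OF ONE POSITIVE SEMIDEFINITE ESTIMATE

| Protected norms $\mathcal N$ | $\mathsf P(\mathbb S^d_+,\mathcal N)$ |
|---|---|
| A single norm, or $\{2,{\rm F}\}$ | $1$ |
| $\{1,2\}$ | $\log\log d$ |
| $\{1,{\rm F}\}$ or $\{1,2,{\rm F}\}$ | $d^{1/4}$ |
| $\{2,\max\}$, $\{{\rm F},\max\}$, or $\{2,{\rm F},\max\}$ | $d^{1/3}$ |
| Any set containing $\{1,\max\}$ | $d^{1/2}$ |

The upper bounds are proved in Appendices D and E, and the lower bounds in Appendix F.

*Remark 4:* The fourth row also covers the repair of an indefinite symmetric estimate, such as the transformed Kendall's tau matrix of [20]. Eigenvalue truncation protects the spectral and Frobenius errors, and the projection in [7], [21] protects the max norm error. Comparing norms shows that the better of the two loses at most $O(\sqrt d)$. Program (10) lowers this bound to $O(d^{1/3})$, and no rule does better in order.

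## V. Comparison With Existing Rules

We compare SWAN with three rules in current use.

- **Averaging** has factor $1$ in every norm that is invariant under transposition. If $\Omega=0$ and $A$ consists of one row of ones, it multiplies the matrix $\ell_1$ error by $(d+1)/2$.
- **The smaller-magnitude rule** satisfies (13). Let $\Omega=2\cdot\mathbf 1\mathbf 1^T$. Subtracting one from each off-diagonal entry of the first row shows that its matrix $\ell_1$ factor is at least $d-1$. Adding instead a skew-symmetric sign matrix of spectral norm $O(\sqrt d)$, such as a typical random one, shows that its spectral factor is at least $c\sqrt d$.
- **The matrix $\ell_1$ projection** usually has many solutions. Clipping each entry of a solution to the interval between $A_{jk}$ and $A_{kj}$ gives another solution, which satisfies (13). These three norms are therefore easy to combine. The next result shows that no selection of a solution matches SWAN in the spectral norm.

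*Proposition V.1:* There is an absolute constant $c>0$ with the following property. For all large $d$, there are $A$ and $\Omega\in\mathbb S^d$ such that every solution of (1) in the matrix $\ell_1$ norm satisfies $\|\widehat\Omega-\Omega\|_2\ge c\log d\cdot\|A-\Omega\|_2>0$.

Proposition V.1 is proved in Appendix G. By (7) and Lemma 1, SWAN with the default scales solves (1) within a factor $q^3$. So allowing any fixed relative slack in the objective lowers the spectral factor from at least order $\log d$ to order $\log\log d$.

## VI. Discussion and Conclusion

One symmetric estimate can serve all four norms at an optimal price of $(2/\pi+o(1))\log\log d$, and it can retain columnwise calibration. One positive semidefinite estimate generally costs a power of $d$.

Several ingredients come from other areas. The link between subgraph density and the assignment of edges to their endpoints is classical [5], [9], and decompositions of a graph into logarithmically many levels appear in [3]. The logarithmic growth of triangular truncation, witnessed by the Hilbert matrix, is in [13], and its sharp constant is in [1]. Multipliers of the form $(w_j-w_k)/(w_j+w_k)$ are studied in [8]. Our contribution is to show that the matrix $\ell_1$ constraint forces a truncation across order $\log s/\log T$ levels, and that this many suffice. Approximation in many norms at once has been studied in scheduling [2], and diagonal shifts are used to restore definiteness in [6]. Appendix E uses the optimal test between two quantum states [11] and the Powers–Størmer inequality [16]. Its dual problem is a version for cones of $K$-closedness in interpolation theory [15].

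Our lower bounds are worst-case statements about rules that see only the raw estimate. They are not minimax bounds for estimation from data, and we do not claim that the output of a particular estimator attains them. In particular, if the smallest eigenvalue of $\Omega$ exceeds the spectral error of SWAN, then SWAN is already positive definite.

## Appendix A
## Proof of Lemma 1

*Proof:* Fix any stage of the algorithm, and put $y_j=w_j^\alpha$ and $\Phi=\sum_j\tau_jy_j$. We bound $\Phi$ independently of the stage.

If $u=w_k/w_j\ge1$, then $u^\alpha-1\le\alpha(u-1)$, so

$$\frac{y_jw_k+y_kw_j}{w_j+w_k}=y_j\Big(1+\frac{u^\alpha-1}{1+u}\Big)\le(1+\alpha)y_j\le q\min\{y_j,y_k\}.$$

Summing over pairs and using (6), we get

$$\sum_jy_j\ell_j\le q\sum_{j<k}a_{jk}\min\{y_j,y_k\}=q\int_0^\infty a(\{j:y_j>t\})\,dt\le q\rho\Phi. \tag{A.1}$$

We now group the indices by the reason for their most recent increase, counting (a) when both reasons applied.

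Suppose the reason was (a). That increase divided $\ell_j$ by at most $q$, and later increases of other levels can only raise $\ell_j$. Hence $\ell_j>q^2\rho\tau_j$ at the current stage. By (A.1), these indices contribute at most $\Phi/q$ to $\Phi$.

Suppose the reason was (b). Then some $k\sim j$ still has $x_k\ge x_j+m$, so $y_j\le q^{-\alpha m}y_k$. By (9), these indices contribute at most

$$q^{-\alpha m}\sum_ky_k\sum_{j\sim k}\tau_j\le q^{-\alpha m}\sigma\Phi\le\frac{q-1}{2q}\Phi.$$

Indices that have never been increased contribute at most $\sum_j\tau_j$. Adding the three contributions and rearranging gives

$$\sum_j\tau_jq^{\alpha x_j}\le\frac{2q}{q-1}\sum_j\tau_j.$$

The levels are therefore bounded, and the algorithm stops. At that point neither (a) nor (b) holds for any index. With the default scales, $q^{\alpha x}\ge\alpha x\log q$ shows that the number of steps is $\sum_jx_j\le2qd/\{(q-1)\alpha\log q\}$. □

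## Appendix B
## Proofs of Theorem IV.1 and Corollary IV.2

We first give a Fourier estimate of a standard type.

*Lemma B.1:* Every nondecreasing $h:\{-m,\dots,m\}\to[-1,1]$ is a finite sum $h(t)=\sum_rc_re^{\mathrm i\theta_rt}$ with real $\theta_r$ and $\sum_r|c_r|\le\frac2\pi\log m+2$.

*Proof:* We have $h(t)=\mathbb E\operatorname{sign}(h(t)-U)$ for $U$ uniform on $[-1,1]$. By convexity, it suffices to treat nondecreasing functions with values $\pm1$. The constant functions are immediate.

A nonconstant one has two runs, each of length at most $2m$. It is therefore the restriction of a shifted square wave of period $4m$. The discrete Fourier coefficients of this wave vanish at even frequencies, and have modulus $1/\{2m\sin(\pi r/4m)\}$ at odd frequencies $0<r<4m$. Since $1/\sin u\le1/u+1-2/\pi$ on $(0,\pi/2]$, the moduli sum to

$$\frac1m\sum_{i=1}^m\frac1{\sin(\pi(2i-1)/4m)}\le\frac4\pi\sum_{i=1}^m\frac1{2i-1}+1-\frac2\pi\le\frac2\pi\log m+2.$$

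The last step uses $\sum_{i=1}^m(2i-1)^{-1}\le1+\frac12\log m$. □

*Proof of Theorem IV.1:* Let $E=A-\Omega$ and $\widehat E=\widehat\Omega-\Omega$. Lemma 1 gives $\|\widehat E_{*j}\|_1\le\|E_{*j}\|_1+q^3\rho\tau_j$. Together with (7) for $S=\Omega$, this proves (12).

Since $\Omega$ is symmetric, $\widehat E_{kj}$ is a convex combination of $E_{kj}$ and $E_{jk}$. This gives the max norm bound. It also gives $\widehat E_{kj}^2\le E_{kj}^2+E_{jk}^2$, which proves the Frobenius bound.

For (14), let $h(t)=(q^t-1)/(q^t+1)$ and $K=(E-E^T)/2=(A-A^T)/2$. Then

$$\widehat E_{kj}=\tfrac12(E+E^T)_{kj}+h(x_j-x_k)K_{kj}.$$

By Lemma 1, $|x_j-x_k|\le m$ whenever $K_{kj}\ne0$. By Lemma B.1, the second term is therefore the $(k,j)$ entry of $\sum_rc_rU_r^*KU_r$, where $U_r=\operatorname{diag}(e^{\mathrm i\theta_rx_j})$ is unitary. In any unitarily invariant norm, both $K$ and $(E+E^T)/2$ have norm at most that of $E$. The triangle inequality gives (14). □

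*Proof of Corollary IV.2:* On $\mathcal D$ and for large $n$, displays (E.13), (E.24), and (G.8) of [20] give

$$\|\widehat\Gamma_{*j}-\Gamma_{*j}\|_1\le Cs\lambda\|\Gamma_{*j}\|_1,\qquad\tfrac1d\|A-\Omega\|_{\rm F}^2\le CM^2s\lambda^2,\qquad\|A-\Omega\|_{\max}\le CM^2\lambda.$$

On $\mathcal D$ we also have $|A_{kj}-\Omega_{kj}|\le C|\widehat\Gamma_{kj}-\Gamma_{kj}|+C\lambda|\Gamma_{kj}|$. Since $\|\Gamma_{*j}\|_1\asymp\|\Omega_{*j}\|_1$, it follows that $\|A_{*j}-\Omega_{*j}\|_1\le Cs\lambda\|\Omega_{*j}\|_1$.

As $s\lambda\to0$, this gives $\tau_j\asymp\|\Omega_{*j}\|_1$. Moreover, $1\le\|\Gamma_{*j}\|_1\le C\sqrt d$, so $\sigma\le Cd^{3/2}$ and $m\le C\log d$. The claims now follow from Theorem IV.1 and (4). □

## Appendix C
## Proof of Theorem IV.3

*Proof:* For the upper bound, run SWAN with the default scales and $q=(T-1)^{1/3}$. Since $T\ge3$, we have $\alpha\ge1/4$, $2q/(q-1)\le10$, and $\log q\ge\frac15\log T$. Thus

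$$m\le1+\frac{20\log(10s)}{\log T}\le\frac{63\log s}{\log T},$$

and (14) gives the claim.

For the lower bound, let $N=\lceil T^2\rceil$ and $L=\lfloor\log s/\log N\rfloor$. Note that $\log N\le3\log T$. If $L<2$, the left side of (15) is negative. We may therefore assume $L\ge2$, and then $L\ge\log s/(6\log T)$.

Choose disjoint index sets $V_1,\dots,V_L$ with $|V_i|=N^{i-1}$. Their total size is at most $s$. Let $u_i$ be the indicator vector of $V_i$, scaled to unit length, and define

$$H=\sum_{i\ne j}\frac{u_iu_j^T}{j-i},\qquad G=-\sum_{i\ne j}\frac{u_iu_j^T}{|j-i|}.$$

Hilbert's inequality [10] states that the matrix with entries $1/(j-i)$ and zero diagonal has spectral norm at most $\pi$. Hence $\|H\|_2\le\pi$. Testing $G$ on $L^{-1/2}\sum_iu_i$ gives

$$\|G\|_2\ge\frac2L\sum_{r=1}^{L}\frac{L-r}r\ge2\log L-2. \tag{C.1}$$

Next, $H-G=2\sum_{i<j}u_iu_j^T/(j-i)$, and each nonzero column of $u_iu_j^T$ has $\ell_1$ norm $N^{(i-j)/2}$. Therefore

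$$\|H-G\|_1\le2\sum_{r\ge1}N^{-r/2}\le\frac4T.$$

Take $A=I+\varepsilon H\in\mathcal A(s)$, and consider the two targets $\Omega_0=I$ and $\Omega_1=I+\varepsilon G$. For small $\varepsilon>0$, both meet the restrictions in the theorem. If $\mathcal R$ has matrix $\ell_1$ factor $T$, then (4) gives

$$\|\mathcal R(A)-\Omega_1\|_2\le\|\mathcal R(A)-\Omega_1\|_1\le4\varepsilon.$$

Hence $\|\mathcal R(A)-\Omega_0\|_2\ge\varepsilon(2\log L-6)$, while $\|A-\Omega_0\|_2\le\pi\varepsilon$. The spectral factor is at least $(2\log L-6)/\pi$, which proves (15).

For the statement on prices with $\{1,2\}\subseteq\mathcal N$, the upper bound is Theorem IV.1. The lower bound follows from (15) with $s=d$ and $T=\max\{3,\log\log d\}$, since a rule whose matrix $\ell_1$ factor exceeds this $T$ already pays more than claimed. If $1\notin\mathcal N$, use averaging. If $2\notin\mathcal N$, use SWAN with $q\downarrow1$. □

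## Appendix D
## Proof of the Upper Bounds in Theorem IV.4

*Proof:* We go through the rows of Table I.

*Row 1.* For a single norm, use the projection onto $\mathbb S_+^d$. For $\{2,{\rm F}\}$, return $S_+$ with $S=(A+A^T)/2$. The factors are at most $2$, by the triangle inequality and (4).

*Row 2.* Let $S$ be the SWAN output for $q=2$, and return $S+\|S_-\|_2I$. By (4), the shift at most doubles the matrix $\ell_1$ and spectral errors.

*Row 3.* With the same $S$, let $N=S_-$, $t=\|N\|_2$, and $f=\|N\|_{\rm F}$. We may assume $t>0$. The set $J=\{j:\|N_{*j}\|_2>td^{-1/4}\}$ has at most $f^2\sqrt d/t^2$ elements. Define the block diagonal matrix

$$B=2tI_J\oplus2N_{J^cJ^c}.$$

Since $N\succeq0$, we have $N\preceq2(N_{JJ}\oplus N_{J^cJ^c})\preceq B$. Thus $S+B\succeq0$. Moreover,

$$\|B\|_2\le2t,\qquad\|B\|_1\le2d^{1/4}t,\qquad\|B\|_{\rm F}\le2\sqrt{t^2|J|+f^2}\le3d^{1/4}f.$$

By (4) and Theorem IV.1, the rule $S+B$ has factor $O(d^{1/4})$ in all three norms.

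*Row 4.* Averaging has factor $1$ in these three norms. The bound then follows from the triangle inequality and the next lemma, which is proved in Appendix E.

*Lemma D.1:* For every $A\in\mathbb S^d$, there is $B\in\mathbb S^d$ such that $A+B\succeq0$ and $\|B\|_*\le20d^{1/3}\epsilon_*$ for each $*\in\{2,{\rm F},\max\}$.

*Row 5.* Let $\eta=\min\{\epsilon_1,\epsilon_2,\sqrt d\,\epsilon_{\max}\}$. Let $A+B$ be a projection of $A$ onto $\mathbb S_+^d$ in the norm that attains this minimum. In each of the three cases,

$$\|B\|_{\max}\le\eta,\qquad\|B\|_1\le\sqrt d\,\eta,\qquad\|B\|_2\le\|B\|_{\rm F}\le\sqrt d\,\eta.$$

Since $\epsilon_2\le\epsilon_{\rm F}$, we get $\|B\|_*\le\sqrt d\,\epsilon_*$ in all four norms. The factor is at most $1+\sqrt d$. □

## Appendix E
## Proof of Lemma D.1

We use the Powers–Størmer inequality [16], which states that $\|G^{1/2}-H^{1/2}\|_{\rm F}^2\le\|G-H\|_{\rm tr}$ for all $G,H\succeq0$.

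*Lemma E.1:* Let $Y,N\in\mathbb S_+^d$ and $F\in\mathbb R^{d\times d}$. Then $Y=P+Q$ for some $P,Q\succeq0$ with $\operatorname{rank}Q\le\operatorname{rank}F$ and

$$\langle F^TF,P\rangle+\langle N,Q\rangle\le\|FYN^{1/2}\|_{\rm tr}.$$

*Proof:* Put $G=Y^{1/2}F^TFY^{1/2}$ and $H=Y^{1/2}NY^{1/2}$. Let $\Pi$ be the projection onto the span of the eigenvectors of $G-H$ with positive eigenvalues. Its rank is at most that of $G$. Set $Q=Y^{1/2}\Pi Y^{1/2}$ and $P=Y-Q$. The left side of the claim equals

$$\operatorname{tr}G-\operatorname{tr}(G-H)_+=\tfrac12\big(\operatorname{tr}G+\operatorname{tr}H-\|G-H\|_{\rm tr}\big)\le\operatorname{tr}(G^{1/2}H^{1/2}).$$

By polar decomposition, $FYN^{1/2}=UG^{1/2}H^{1/2}V$ with $U$ and $V$ orthogonal. Its trace norm is therefore at least $\operatorname{tr}(G^{1/2}H^{1/2})$. □

*Proof of Lemma D.1:* We may assume $A\notin\mathbb S_+^d$, and rescale so that $\epsilon_{\max}=1$. Choose $B_0\in\mathbb S^d$ with $A+B_0\succeq0$ and $\|B_0\|_{\max}=1$. Put

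$$N=A_-,\qquad t=\|N\|_2=\epsilon_2,\qquad f=\|N\|_{\rm F}=\epsilon_{\rm F},\qquad R=d^{1/3}.$$

If $t\le R$, then $B=N$ works. So we assume $f\ge t>R$.

*Step 1: Duality.* We must bound by $20R$ the distance from $A$ to $\mathbb S_+^d$ in the norm $\max\{\|B\|_{\max},\|B\|_2/t,\|B\|_{\rm F}/f\}$. By separation, this distance is the supremum of $-\langle A,Y\rangle$ over the $Y\succeq0$ in the dual unit ball. That ball is the convex hull of the three individual dual balls. Hence we may fix $Y=Y_1+Y_2+Y_3\succeq0$, with symmetric summands such that

$$\sum_{j,k}|(Y_1)_{jk}|\le1,\qquad\|Y_2\|_{\rm tr}\le\frac1t,\qquad\|Y_3\|_{\rm F}\le\frac1f.$$

The summands need not be positive semidefinite. We will split $Y$ again, into two pieces that are.

*Step 2: Rescaling.* Let $D$ be diagonal with $D_{jj}=d^{-1}+\sum_k|(Y_1)_{jk}|$. Then $\operatorname{tr}D\le2$ and $\|D^{-1}\|_2\le d$. For any matrix $X$, write $\overline X=D^{-1/2}XD^{-1/2}$. We have

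$$\|D^{-1/2}Y_1\|_{\rm F}\le1,\qquad\|\overline Y_1\|_2\le1,\qquad\|\overline Y_2\|_{\rm tr}\le\frac dt,\qquad\|\overline Y_3\|_{\rm F}\le\frac df. \tag{E.1}$$

The first bound holds because the $\ell_2$ norm of a row is at most its $\ell_1$ norm. The second holds because $D\pm Y_1$ are diagonally dominant.

The matrix $W=D^{1/2}B_0D^{1/2}$ satisfies $\|W\|_{\rm F}\le\operatorname{tr}D\le2$. Let $\theta=0$ if $f\le R^2$, and $\theta=t/R^2$ otherwise. Split $W=W_0+W_1$ spectrally, where $W_1$ carries the eigenvalues of modulus greater than $\theta$.

Apply Lemma E.1 with $F=|W_1|^{1/2}D^{-1/2}$. Since $-A\preceq B_0\preceq F^TF+\overline W_0$ and $-A\preceq N$, we obtain

$$-\langle A,Y\rangle\le\langle B_0,P\rangle+\langle N,Q\rangle\le\|FYN^{1/2}\|_{\rm tr}+\langle W_0,\overline P\rangle. \tag{E.2}$$

*Step 3: The first term.* The Schatten 4-norms of $|W_1|^{1/2}$ and $N^{1/2}$ are at most $\sqrt2$ and $\sqrt f$. By Hölder's inequality for Schatten norms,

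$$\|FY_2N^{1/2}\|_{\rm tr}\le\sqrt{2d}\cdot\frac1t\cdot\sqrt t\le\sqrt2R,\qquad\|FY_3N^{1/2}\|_{\rm tr}\le\sqrt2\cdot\frac{\sqrt d}f\cdot\sqrt f\le\sqrt2R.$$

If $f\le R^2$, the same inequality and (E.1) give $\|FY_1N^{1/2}\|_{\rm tr}\le\sqrt{2f}\le\sqrt2R$. Otherwise $\operatorname{tr}|W_1|\le4/\theta$, and

$$\|FY_1N^{1/2}\|_{\rm tr}\le(\operatorname{tr}|W_1|)^{1/2}\,\|D^{-1/2}Y_1\|_{\rm F}\,\sqrt t\le2R.$$

In both cases the first term of (E.2) is at most $5R$.

*Step 4: The second term.* If $f\le R^2$, then $W_0=0$ and we are done. Otherwise

$$\frac1\theta\le R,\qquad\frac{\theta d}t=R,\qquad\frac df\le R.$$

We have $\langle W_0,\overline Y_1\rangle=\langle B_0,Y_1\rangle-\langle W_1,\overline Y_1\rangle$. Together with $\|W_0\|_2\le\theta$ and (E.1), this gives

$$\langle W_0,\overline Y\rangle\le\Big(1+\frac4\theta\Big)+\frac{\theta d}t+\frac{2d}f\le8R.$$

Next, $0\preceq\overline Q\preceq\overline Y$, and $r=\operatorname{rank}Q\le\operatorname{rank}W_1\le4/\theta^2$. So $\operatorname{tr}\overline Q$ is at most the sum of the $r$ largest singular values of $\overline Y$. That sum is subadditive, and (E.1) gives

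$$|\langle W_0,\overline Q\rangle|\le\theta\operatorname{tr}\overline Q\le\theta\Big(r+\frac dt+\frac{\sqrt r\,d}f\Big)\le7R.$$

Since $\overline P=\overline Y-\overline Q$, the second term of (E.2) is at most $15R$. Hence $-\langle A,Y\rangle\le20R$. □

## Appendix F
## Proof of the Lower Bounds in Theorem IV.4

*Proof:* Every price is at least $1$. Indeed, for $A=I$, the two targets $0$ and $2I$ are at distance $2\|I\|_*$ from each other. Row 2 follows from Theorem IV.3, whose targets are positive definite.

For the other rows, let $P$ be an orthogonal projection, let $\Lambda>0$, and put

$$A=-P+\Lambda(I-P).$$

Both $A+I$ and $A+P$ are positive semidefinite. Hence $\epsilon_1\le1$, $\epsilon_2\le1$, and $\epsilon_{\rm F}\le\sqrt{\operatorname{tr}P}$. Suppose $\mathcal R$ has factor $T$ in every norm of $\mathcal N$, and let $B=\mathcal R(A)-A$. Then $B$ is symmetric. By $\langle A+B,P\rangle\ge0$ and (11),

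$$\langle B,P\rangle\ge\operatorname{tr}P,\qquad\|B\|_*\le(T+1)\epsilon_*\quad\text{for }*\in\mathcal N. \tag{F.1}$$

*Row 3.* By Bertrand's postulate, there is an odd prime $p\asymp\sqrt d$ with $2p^2\le d$. For $a,b\in\mathbb Z_p$, let

$$\phi_{ab}=p^{-1/2}\big(e^{2\pi\mathrm i(ax^2+bx)/p}\big)_{x\in\mathbb Z_p}\in\mathbb C^p\cong\mathbb R^{2p}.$$

For fixed $a$, the vectors $\phi_{ab}$ and $\mathrm i\phi_{ab}$ form an orthonormal basis of $\mathbb R^{2p}$. Quadratic Gauss sums have modulus $\sqrt p$, so vectors from different bases have inner products at most $p^{-1/2}$ in absolute value.

Let $P$ be $1/p$ times the Gram matrix of these $2p^2$ vectors, padded with zeros. It is a projection of rank $2p$. Its nonzero diagonal entries equal $1/p$, and its other entries are at most $p^{-3/2}$ in absolute value. By (F.1),

$$2p\le\langle B,P\rangle\le\sqrt2\,\|B\|_{\rm F}+2\sqrt p\,\|B\|_1\le4\sqrt p\,(T+1).$$

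Thus $T+1\ge\sqrt p/2\asymp d^{1/4}$.

*Rows 4 and 5.* Let $k=d-1$ and $v=e_1+z$, where $z=(0,\eta,\dots,\eta)^T$ and $k\eta^2\le1$. Take $P=vv^T/\|v\|_2^2$. The matrix $B_0=3(k\eta)^{-2}\mathbf 1\mathbf 1^T$ satisfies $v^TB_0v\ge3>\|v\|_2^2$, so $v^T(A+B_0)v>0$. By the Schur complement criterion, $A+B_0\succ0$ once $\Lambda$ is large. Hence $\epsilon_{\max}\le3(k\eta)^{-2}$. By (F.1),

$$1\le v^TBv=B_{11}+2z^TBe_1+z^TBz. \tag{F.2}$$

For Row 4, take $\eta=k^{-5/6}$. Whether $\mathcal N$ contains $2$ or ${\rm F}$, we have $\|B\|_2\le T+1$. The right side of (F.2) is then at most

$$\|B\|_{\max}+3\|z\|_2\|B\|_2\le6(T+1)k^{-1/3}.$$

For Row 5, take $\eta=k^{-3/4}$. By (4), the right side of (F.2) is at most

$$\|B\|_{\max}+(2\eta+k\eta^2)\|B\|_1\le6(T+1)k^{-1/2}.$$

These give $T+1\ge k^{1/3}/6$ and $T+1\ge k^{1/2}/6$, respectively. □

## Appendix G
## Proof of Proposition V.1

*Proof:* Let $k=\lfloor(d-1)/3\rfloor$, $p=2k+1$, and $\Omega=0$. For $i,j\le p+k$, set $A_{ij}=1/(j-i)$ if $0<|j-i|\le k$. Within the leading $p\times p$ block, read $j-i$ modulo $p$, with its representative in $[-k,k]$. All other entries are zero.

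The matrix $A$ is a banded Toeplitz matrix, minus its leading block, plus a circulant block. Each of the three has spectral norm at most $\sup_\theta|2\sum_{r\le k}\sin(r\theta)/r|$, which is bounded by an absolute constant [22]. Hence $\|A\|_2\le C$.

Let $\beta=2\sum_{r\le k}1/r$. Consider the symmetric matrix $S$ with $S_{ij}=S_{ji}=A_{ij}$ whenever $i>j$ and $i>p$, and with zeros elsewhere. It satisfies $\|S-A\|_1=\beta$. So for any solution $\widehat\Omega$ of (1), the matrix $B=\widehat\Omega-A$ has $\|B\|_1\le\beta$.

For $p\le j\le p+k$, direct summation gives $a(\{1,\dots,j\})=j\beta$. Therefore

$$j\beta\le\sum_{i\ne l,\ i,l\le j}|B_{il}|\le\sum_{l\le j}\|B_{*l}\|_1\le j\beta.$$

Equality holds throughout, which forces $B_{ij}=0$ for all $i\ge j$. By symmetry, the block of $\widehat\Omega$ on $\{p+1,\dots,p+k\}$ has zero diagonal and off-diagonal entries $-1/|i-j|$. As in (C.1), $\|\widehat\Omega\|_2\ge2\log k-2$. □

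## References

[1] J. R. Angelos, C. C. Cowen, and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier," *Linear Algebra Appl.*, vol. 170, pp. 117–135, 1992.

[2] Y. Azar, L. Epstein, Y. Richter, and G. J. Woeginger, "All-norm approximation algorithms," *J. Algorithms*, vol. 52, pp. 120–133, 2004.

[3] L. Barenboim and M. Elkin, "Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition," *Distrib. Comput.*, vol. 22, pp. 363–379, 2010.

[4] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, pp. 594–607, 2011.

[5] M. Charikar, "Greedy approximation algorithms for finding dense components in a graph," in *Proc. APPROX*, 2000, pp. 84–95.

[6] Y.-G. Choi, J. Lim, A. Roy, and J. Park, "Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage," arXiv:1606.03814, 2016.

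[7] A. Datta and H. Zou, "CoCoLasso for high-dimensional error-in-variables regression," *Ann. Statist.*, vol. 45, pp. 2400–2426, 2017.

[8] E. B. Davies, "Lipschitz continuity of functions of operators in the Schatten classes," *J. London Math. Soc.*, vol. 37, pp. 148–157, 1988.

[9] A. V. Goldberg, "Finding a maximum density subgraph," Univ. California, Berkeley, Tech. Rep., 1984.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

[11] C. W. Helstrom, *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[12] N. J. Higham, "Computing a nearest symmetric positive semidefinite matrix," *Linear Algebra Appl.*, vol. 103, pp. 103–118, 1988.

[13] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, pp. 43–68, 1970.

[14] H. Liu and L. Wang, "TIGER: A tuning-insensitive approach for optimally estimating Gaussian graphical models," *Electron. J. Statist.*, vol. 11, pp. 241–294, 2017.

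[15] G. Pisier, "Interpolation between $H^p$ spaces and non-commutative generalizations. I," *Pacific J. Math.*, vol. 155, pp. 341–368, 1992.

[16] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, vol. 16, pp. 1–33, 1970.

[17] Q. Sun, K. M. Tan, H. Liu, and T. Zhang, "Graphical nonconvex optimization for optimal estimation in Gaussian graphical models," arXiv:1706.01158, 2017.

[18] T. Sun and C.-H. Zhang, "Sparse matrix inversion with scaled Lasso," *J. Mach. Learn. Res.*, vol. 14, pp. 3385–3418, 2013.

[19] M. Yuan, "High dimensional inverse covariance matrix estimation via linear programming," *J. Mach. Learn. Res.*, vol. 11, pp. 2261–2286, 2010.

[20] T. Zhao and H. Liu, "Calibrated precision matrix estimation for high-dimensional elliptical distributions," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, pp. 7874–7887, 2014.

[21] T. Zhao, K. Roeder, and H. Liu, "Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation," *J. Comput. Graph. Statist.*, vol. 23, pp. 895–922, 2014.

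[22] A. Zygmund, *Trigonometric Series*, 3rd ed. Cambridge Univ. Press, 2002.
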